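# Generalized Semi-Infinite Programming with Convex Lower Level: a Characterization of Strong Stability

Claude

*Autonomous unpublished manuscript*

We study stationary points of generalized semi-infinite programming problems without equality constraints which are strongly stable in the sense of Kojima. We assume that the lower level multipliers satisfy a semidefiniteness condition, which holds for every convex lower level problem. Under this assumption we give necessary and sufficient conditions for strong stability in terms of first and second derivatives. Neither linear independence, strict complementarity nor a reduction ansatz is required on either level, and the active index set may be infinite. The extended Mangasarian-Fromovitz constraint qualification (EMFCQ) is one of the conditions. An example shows that, without semidefiniteness, strong stability does not even imply EMFCQ.

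Keywords: Generalized semi-infinite programming, disjunctive programming, strongly stable stationary point, stationary index

2020 Mathematics Subject Classification: 90C34, 90C31

## 1. Introduction

We consider generalized semi-infinite programming problems (GSIP) in the symmetric form

$$P=(f,g):\qquad \text{minimize } f(x)\ \text{ subject to }\ \sigma(x):=\min_{y\in Y}\max_{k\in K}g_k(x,y)\ge0. \tag{1}$$

Here $x\in\mathbb R^n$, the set $Y\subset\mathbb R^r$ is compact, $K=\{0,\dots,\ell\}$, and all functions are of class $C^2$. The minimization over $y$ is the *lower level problem*. The usual formulation asks for $g_0(x,y)\ge0$ on the moving index set $Y(x)=\{y\in Y\mid g_k(x,y)\le0,\ k\ge1\}$. Suppose that $Y(\bar x)$ lies in the interior of $Y$ and satisfies the Mangasarian-Fromovitz constraint qualification (in the convex case, Slater's condition). Then both formulations agree near $\bar x$ for all nearby data. In general, (1) describes generically the closure of the usual feasible set [3, 5]. For applications, and for the role of convex lower level problems, see [12].

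A stationary point is strongly stable if it persists uniquely under all small $C^2$-perturbations of the data. Kojima [10] characterized this property for finite problems, and Rückmann [11] for standard semi-infinite problems. Both assumed a Mangasarian-Fromovitz type condition, which was later shown to be necessary [4, 2]. If $Y(x)$ satisfies the linear independence constraint qualification, GSIP can be transformed locally into a standard problem [13].

Without linear independence the feasible set has re-entrant corners and a disjunctive structure. For this situation a critical point theory of nondegenerate stationary points is available [6, 8], but we know of no characterization of strong stability.

We give one under the semidefiniteness assumption (H) of Section 2, which covers all convex lower level problems. Theorem 3.8 states that, under (H), strong stability is equivalent to the following three conditions:

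- EMFCQ holds;
- every direction that is compatible with two multipliers is critical;
- each multiplier satisfies an inertia condition (type I) or a positive definiteness condition (type II).

The second condition holds automatically for finite problems. Assumption (H) cannot be dropped, not even for the necessity of EMFCQ (Example 3.12). We do not treat equality constraints, and (H) excludes some nonconvex lower level problems that occur in the standard setting of [11].

The perturbation of Fritz-John points in Proposition 3.1 is taken from [2, 4]. Testing uniqueness by limits of secants is in the spirit of [9].

Section 2 introduces the conditions and the perturbations that we need. Section 3 contains the results and their proofs.

## 2. Definitions and basic results

Gradients are row vectors, $\mathbf 1$ is the vector of ones, and the support of a vector is the set of its nonzero components. A quadratic form $h$ and its bilinear form have the same name, and $n_+(h)$ counts its positive eigenvalues. Several constraints are included by letting $Y$ consist of disjoint pieces. Since all arguments are local in $y$, the numbers $r$ and $\ell$ may depend on the piece. The choice $r=0$ gives a single constraint $\max_kg_k(x)\ge0$.

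### Stationary points and strong stability

Let $\bar x$ be feasible. We assume throughout that the set of active indices $Y_0=\{y\in Y\mid\max_kg_k(\bar x,y)=0\}$ lies in the interior of $Y$. For $y\in Y_0$ let $K_y=\{k\mid g_k(\bar x,y)=0\}$. Let $A_y$ and $B_y$ have the rows $D_xg_k(\bar x,y)$ and $D_yg_k(\bar x,y)$, $k\in K_y$. The submatrices with rows in $S\subset K_y$ are $A_{y,S}$ and $B_{y,S}$. Put

$$C_y=\{\gamma\in\mathbb R^{K_y}_+\mid\gamma^\top B_y=0\},\qquad\Gamma_y=\{\gamma\in C_y\mid\mathbf 1^\top\gamma=1\}.$$

The set $\Gamma_y$ of lower level multipliers is nonempty. A pair $(y,\gamma)$ with $\gamma\in\Gamma_y$ is called an *atom* of $\bar x$. Linear programming duality gives

$$\min_{\gamma\in\Gamma_y}\gamma^\top A_yd=\max_\eta\min_{k\in K_y}(A_yd+B_y\eta)_k. \tag{2}$$

**Definition 2.1** (cf. [7, 3])**.** Consider families $\mu=(\mu_y)_{y\in Y_0}$, $\mu_y\in C_y$, for which $J_\mu=\{y\mid\mu_y\ne0\}$ is finite. The point $\bar x$ is *stationary*, with *multiplier* $\mu$, if $Df(\bar x)=\sum_y\mu_y^\top A_y$. *EMFCQ* (called Sym-MFCQ in [3]) holds if $\sum_y\mu_y^\top A_y=0$ implies $\mu=0$. A *Fritz-John (FJ) point* is a feasible point which is stationary or violates EMFCQ.

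Indices in $J_\mu$ are called *used*. By Carathéodory's theorem, $n+1$ weighted atoms always suffice. Hence limits of FJ points of converging problems are FJ points. If EMFCQ holds at the limit, the weights are bounded, and along a subsequence atoms and weights converge and yield a multiplier.

**Definition 2.2.** A stationary point $\bar x$ is *strongly stable* if there is $\delta^*>0$ with the following property for each $\delta\in(0,\delta^*]$. Every problem sufficiently close to $P$ in the $C^2$-seminorm on $\operatorname{cl}B_{\delta^*}(\bar x)\times Y$ has exactly one stationary point in $\operatorname{cl}B_{\delta^*}(\bar x)$, and this point lies in $\operatorname{cl}B_\delta(\bar x)$.

We take $\delta^*$ so small that the active indices of nearby problems stay in the interior of $Y$.

### Lower level multipliers

For $0\ne\gamma\in C_y$ put $Q_\gamma=\sum_k\gamma_kD^2g_k(\bar x,y)$, a quadratic form in $(d,\eta)$. Write $Q_\gamma(\eta)=Q_\gamma(0,\eta)$ and $N_\gamma=\ker B_{y,\operatorname{supp}\gamma}$. Our assumption is

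**(H)** $\ Q_\gamma(\eta)\ge0$ for all atoms $(y,\gamma)$ of $\bar x$ and all $\eta\in N_\gamma$.

It holds if the functions $g_k(\bar x,\cdot)$ are convex. It also holds if the active indices satisfy the strong second order sufficient condition for all lower level multipliers. The perturbed problems in Definition 2.2 need not satisfy (H).

We call $\gamma$ *definite* if $Q_\gamma$ is positive definite on $N_\gamma$, and *flat* otherwise. Under (H), the set $Z_\gamma=\{\eta\in N_\gamma\mid Q_\gamma(\eta)=0\}$ is a subspace, and $Z_{\gamma+\gamma'}=Z_\gamma\cap Z_{\gamma'}$. In particular, $Z_\gamma$ depends only on $\operatorname{supp}\gamma$.

An index $y$ is *regular* if $\dim\ker B_y^\top=1$, that is, if the rows of $B_y$ are affinely independent. Otherwise it is a *corner*.

### The conditions

A *frame* is a finite family $S=(S_y)_{y\in J}$ of sets $S_y\subset K_y$, each of which contains the support of some element of $\Gamma_y$. It is *independent* if the equations $\theta_y^\top B_{y,S_y}=0$, $y\in J$, and $\sum_y\theta_y^\top A_{y,S_y}=0$ imply $\theta=0$. The supports of a multiplier $\mu$ form a frame $S^\mu$, and $K^J$ denotes the frame $(K_y)_{y\in J}$. For $S\supset S^\mu$ and $\eta=(\eta_y)_{y\in J_\mu}$ put

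$$\begin{aligned}
L(S)&=\{d\mid A_{y,S_y}d\in\operatorname{im}B_{y,S_y},\ y\in J\},\\
E_\mu(S)&=\{(d,\eta)\mid d\in L(S),\ A_{y,S_y}d+B_{y,S_y}\eta_y=0,\ y\in J_\mu\},\\
H_\mu(d,\eta)&=d^\top D^2f(\bar x)d-\sum_{y\in J_\mu}Q_{\mu_y}(d,\eta_y).
\end{aligned}$$

If all components $\mu_y$, $y\in J_\mu$, are definite, maximizing $H_\mu$ over the fibres of $E_\mu(S)$ gives a quadratic form $h_{\mu,S}$ on $L(S)$. On $E_\mu(S)$, the form $H_\mu$ is then the orthogonal sum of $h_{\mu,S}$ and a negative definite form. For $S=S^\mu$ we write $L_\mu$, $E_\mu$ and $h_\mu$.

The space $L_\mu^*\supset L_\mu$ of *critical directions* consists of all $d$ such that, for every $y\in J_\mu$,

$$\mu_y^\top A_yd=0,\qquad\text{and}\qquad A_{y,S^\mu_y}d\in\operatorname{im}B_{y,S^\mu_y}\ \text{ if }N_{\mu_y}=\{0\}.$$

**Definition 2.3.** A multiplier $\mu$ is of *type I* if $p=|Y_0|$ is finite, the components of $\mu$ and all lower level multipliers at unused indices are definite, and there is an integer $\kappa\ge p$ such that:

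- (I1) For every choice of $\gamma_y\in\Gamma_y$, $y\notin J_\mu$, each subspace of $\{(d,\eta)\in E_\mu\mid\gamma_y^\top A_yd=0,\ y\notin J_\mu\}$ on which $H_\mu\ge0$ has dimension at most $\kappa-p$.
- (I2) If $J_\mu\subset J\subset Y_0$ and $|J|<\kappa$, then $K^J$ is independent, and $H_\mu$ is positive definite on a subspace of $E_\mu(K^J)$ of dimension $\kappa-|J|$.

It is of *type II* if for every $d\in L^*_\mu\setminus\{0\}$:

- (II1) Each corner $y$ is either *rigid* ($\operatorname{supp}\mu_y=K_y$ and $\ker B_y=\{0\}$) or *transversal* ($\gamma^\top A_yd\ne0$ for all $\gamma\in\Gamma_y$).
- (II2) There is $\eta$ with $A_yd+B_y\eta_y=0$, $y\in J_\mu$, and $H_\mu(d,\eta)>0$.

**Definition 2.4.** A direction $d$ is *compatible* with a pair $(\mu,\mu')$ of multipliers if

$$\min_{\gamma\in\Gamma_y}\gamma^\top A_yd\le0\quad(y\in J_\mu),\qquad\max_{\gamma\in\Gamma_y}\gamma^\top A_yd\ge0\quad(y\in J_{\mu'}), \tag{3}$$

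and if one of the following holds at each corner $y\in J_\mu\cap J_{\mu'}$, where $S=\operatorname{supp}\mu_y$ and $S'=\operatorname{supp}\mu'_y$.

- (a) For some $\eta$, the vector $u=A_yd+B_y\eta$ satisfies $u_S\ge0\ge u_{S'}$.
- (b) $N_{\mu_y+\mu_y'}\neq\{0\}$, and some $\eta$ in this space satisfies $\mu_y^\top A_yd\ge\frac12Q_{\mu_y}(\eta)$ and $-\mu_y'^\top A_yd\ge\frac12Q_{\mu'_y}(\eta)$. The first inequality is an equality if $S'=K_y$, and the second one if $S=K_y$.
- (c) There is $\hat\gamma\in\Gamma_y$ such that $\hat\gamma^\top A_yd=0$ and $\hat\gamma+\mu_y+\mu_y'$ is flat.

This notion is invariant under $(d,\mu,\mu')\mapsto(-d,\mu',\mu)$. The second condition of our theorem is

**(F)** Every direction compatible with a pair $(\mu,\mu')$ of multipliers lies in $L^*_\mu$.

### Some auxiliary results

Let $g^\nu\to g$, let $z^\nu,\tilde z^\nu\to(\bar x,y)$, and let $0\le\gamma^\nu\to\gamma\in\Gamma_y$. We often omit the index $\nu$. With $\Delta=\tilde z-z$, Taylor's formula reads

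$$(\gamma^\nu)^\top\big(g^\nu(\tilde z)-g^\nu(z)\big)=(\gamma^\nu)^\top Dg^\nu(z)\Delta+\tfrac12Q_\gamma(\Delta)+o(\|\Delta\|^2). \tag{4}$$

**Lemma 2.5.** *Suppose that $g^\nu_k(\tilde z)\le g^\nu_k(z)$ on $\operatorname{supp}\gamma^\nu$ and that $\Delta/\rho\to(0,\eta)$, where $\rho\downarrow0$. Then $\eta\in N_\gamma$. If also $(\gamma^\nu)^\top Dg^\nu(z)\Delta\ge-o(\rho^2)$, then $Q_\gamma(\eta)\le0$.*

**Proof.** We have $B_y\eta\le0$ on $\operatorname{supp}\gamma$, and $\gamma^\top B_y=0$ forces equality there. The rest follows from (4). □

**Lemma 2.6.** *(i) Let $\gamma\in\Gamma_y$ be definite. There is a neighbourhood $W$ of $y$ with the following property. If $(g',x',y',\gamma')$ is close to $(g,\bar x,y,\gamma)$, $\gamma'\ge0$, $\gamma'^\top D_yg'(x',y')=0$ and $g'_k(x',y')=0$ on $\operatorname{supp}\gamma'$, then $\max_{k\in\operatorname{supp}\gamma'}g'_k(x',w)>0$ for all $w\in W\setminus\{y'\}$.*

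*(ii) If $\gamma$ is definite and $0<c<\gamma^\top A_yd$, then $\max_kg_k(\bar x+td,w)>ct$ for $w$ near $y$ and small $t>0$.*

*(iii) Assume (H). Let $(y^i,\gamma^i)$ be finitely many atoms of a point $x^\nu\to\bar x$ in problems $P^\nu\to P$, with $y^i\to y$. Denote the limits of the multipliers by $\gamma^i$ again. If all $(y^i-y^1)/\rho$ converge, where $\rho\downarrow0$, then the limits lie in every $Z_{\gamma^j}$. Hence, if $\sum_i\gamma^i$ is definite, only one active index of $x^\nu$ converges to $y$.*

**Proof.** If (i) fails, Lemma 2.5 with $\rho=\|w-y'\|$ contradicts definiteness.

In (ii) we subtract a linear function of $x$ and assume $c=0$. Along a violating sequence, either $w-y=O(t)$, and (4) gives $\gamma^\top A_yd\le0$, or Lemma 2.5 again contradicts definiteness.

In (iii), Lemma 2.5 shows that $\lim(y^i-y^j)/\rho$ lies in the subspace $Z_{\gamma^j}$ for all $i$. For the last claim take as $\rho$ the diameter of the $y^i$, and then use (i). □

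**Lemma 2.7.** *Let $\mu$ be of type I, let $J_\mu\subset I\subset Y_0$ and $|I|<\kappa$. If $\theta_y^\top B_y=0$ for all $y$, $\sum_y\theta_y^\top A_y=0$, and $\theta_y\in\pm C_y$ for $y\notin I$, then $\theta=0$. In particular, if $\mu$ is not the only multiplier, then $J_\mu=Y_0$, $\kappa=p$, and $H_\mu$ is negative definite on $E_\mu$.*

**Proof.** Write $\theta_y=\lambda_y\gamma_y$ with $\gamma_y\in\Gamma_y$ for $y\notin I$. The form $\sum_{y\notin I}\lambda_y\gamma_y^\top A_y$ vanishes on $L(K^I)$. If $\lambda\ne0$, the equations $\gamma_y^\top A_yd=0$, $y\notin I$, therefore cut the subspace in (I2) down to a dimension of at least $\kappa-p+1$. This contradicts (I1). So $\lambda=0$, and $\theta=0$ because $K^I$ is independent. For the last claim take $I=J_\mu$ and $\theta=\mu'-\mu$. □

### Perturbations

We write $w$ for the lower level variable near a fixed index $y$. Local perturbations are understood to be multiplied by a cut-off function. We use three elementary ones.

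- A *bump* of width $\rho$ corrects a value by $\varepsilon\rho^2$ and a gradient by $\varepsilon\rho$ at one point. Its $C^2$-norm is $O(\varepsilon)$.
- A *tilt* adds $M(x-\bar x)$ to $g$ near $y$. It changes $A_y$ by the small matrix $M$ and leaves $g(\bar x,\cdot)$ unchanged.
- Adding $M(w-y)$ changes $B_y$ by $M$. If $M$ is small and $\gamma^\top M=0$ for a definite $\gamma$, then $\bar x$ stays feasible with the atom $(y,\gamma)$, by Lemma 2.6(i).

A special case of the last one is *smoothing*. Let $\gamma$ be definite with support $S$, let $\gamma^\top A_yd=0$ and $0\neq\eta_0\in N_\gamma$, and take $M=\varepsilon(A_yd)\eta_0^\top$. Afterwards $A_{y,S}d\in\operatorname{im}B_{y,S}$.

**Lemma 2.8 (preparation).** *Assume (H), and let $S=(S_y)_{y\in J}$ be a frame. There are arbitrarily small perturbations after which $\bar x$ is feasible, $Y_0=J$ and $K_y=S_y$, and which change $g_{S_y}$ near $y$ only by $\varepsilon\|w-y\|^2\mathbf 1$. All lower level multipliers are then definite. If each $S_y$ contains the support of a definite multiplier, $\|w-y\|^4$ may be used instead to obtain $Y_0=J$ and $K_y=S_y$, and (H) is not needed.*

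*In addition, one may replace $g_{S_y}$ near $y$ by $(I-\varepsilon'\mathbf 1\mathbf 1^\top)g_{S_y}$. This* mixing *turns each $\gamma\in\Gamma_y$ into the strictly positive vector $(I-\varepsilon'\mathbf 1\mathbf 1^\top)^{-1}\gamma$. It preserves $\gamma^\top g$, the spaces $L(S)$ and $E_\mu(S)$, and independence.*

**Proof.** Add to all $g_k$ a small nonnegative function of $w$ which vanishes exactly on $J$ and has the stated form near $J$. By Lemma 2.6(i), the functions outside $S_y$ can then be lowered slightly near $y$. If all mixed components are nonpositive at a point, so is $\mathbf 1^\top g_{S_y}$, and hence so are the original components. Thus mixing preserves feasibility and $Y_0$. □

**Lemma 2.9 (splitting).** *Assume (H). Let $\gamma\in\Gamma_y$ be flat with support $S$, and let $q\in\mathbb N$. There are $\eta\ne0$ and matrices $A',U,V$ with the following property. For each $\varepsilon>0$ and all small $s>0$, a perturbation of size $O(\varepsilon)$ near $y$ keeps $\bar x$ feasible and creates active indices $y^j=y+js\eta+O(s^2)$, $|j|\le q$, with $K_{y^j}=S$ and*

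$$A_{y^j}=A_{y,S}+jsA'+o(s),\qquad B_{y^j}=(I+jsU)B_{y,S}(I+jsV).$$

*Here $y^0=y$ and $A_{y^0}=A_{y,S}$. All lower level multipliers at the $y^j$ are definite.*

**Proof.** Write $B=B_{y,S}$ and take $0\ne\eta\in Z_\gamma$. The multipliers with support $S$ span $\ker B^\top$. Their forms are semidefinite on $\ker B$ and vanish at $\eta$. Hence the matrix $G=D_y^2g_S(\bar x,y)[\eta,\cdot]$ maps $\ker B$ into $\operatorname{im}B$, so $G=UB+BV$ for some $U,V$. At $y^j=y+js\eta-\frac12j^2s^2V\eta$ we get

$$g_S=o(s^2),\qquad D_yg_S=(I+jsU)B(I+jsV)+o(s).$$

Bumps in $w$ of size $o(1)$ remove the error terms. Call the result $g^s$.

Now add $\varepsilon\psi$ to all components, where $\psi(w)=(\sum_j\|w-y^j\|^{-2})^{-1}$. By homogeneity, $\psi$ is bounded in $C^2$ uniformly in $s$. Its Hessian at each $y^j$ is $2I$, and $\psi\ge\min_j\|w-y^j\|^2/(2q+1)$.

Apply Lemma 2.6(i) to $g^s+\varepsilon\|w-y^j\|^2\mathbf 1/(4q+2)$. It shows that $\max_{k\in S}g^s_k(\bar x,\cdot)+\varepsilon\psi$ is positive, except at the $y^j$, on a neighbourhood of $y$ that is independent of $s$. There we lower the functions outside $S$. Definiteness for small $s$ follows from (H) by compactness. □

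## 3. Results

Throughout this section $\bar x$ is a stationary point of $P$. We assume (H), except in Proposition 3.2 and Proposition 3.4, which do not need it, and in Example 3.12.

**Proposition 3.1.** *Let $\bar x$ be strongly stable.*

*(i) Every nearby problem has only one FJ point in $\operatorname{cl}B_{\delta^*}(\bar x)$, and it is stationary. If this point is $\bar x$, it is strongly stable for that problem.*

*(ii) EMFCQ holds at $\bar x$.*

**Proof.** (i) Let $x'$ be a non-stationary FJ point of a nearby problem $(f',g')$. Add $\varepsilon Df'(x')(x-x')$ to all $g'_k$ near $x'$, away from the stationary point. Then $x'$ becomes a second stationary point, which is impossible. The last claim follows because limits of FJ points are FJ points.

(ii) Otherwise choose $\theta\ne0$ of minimal support with $\theta_y\in C_y$ and $\sum_y\theta_y^\top A_y=0$. Prepare the problem for the frame of supports of $\theta$. By minimality, the linear map $\mu\mapsto\sum_y\mu_y^\top A_y$ on $\prod_y\ker B_y^\top$ has the kernel $\mathbb R\theta$. By (i), its image contains all vectors near $Df(\bar x)$. So it is onto, and $\sum_y\dim\ker B_y^\top=n+1$.

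Suppose that $\ker B_y\neq\{0\}$ at a corner. Then a rank one change of $B_y$ lowers $\dim\ker B_y^\top$ and keeps $\theta_y$ in this space. The map would no longer be onto, contrary to (i). Hence every index is regular or has $\ker B_y=\{0\}$.

The multipliers form a ray $\mu^0+\mathbb R_+\theta$. After a generic linear perturbation of $f$, the point $\mu^0$ lies in the relative interior of a facet of $\prod_yC_y$. There are two possibilities. Either $\mu^0$ uses all indices, and we add $\varepsilon$ to all $g_k$. Or $\mu^0$ vanishes at one regular index and is strictly positive at all others, and we add $-\varepsilon$.

The stationary points $x_\varepsilon$ converge to $\bar x$. Along a subsequence, their multipliers converge to a point of the ray or, after normalization, to $\theta$. Let $y_\varepsilon$ be the lower level minimizer near $y$, which is unique by Lemma 2.6(i). Consider the values $g_k(x_\varepsilon,y_\varepsilon)$, $k\in K_y$, of the functions before the shift. In the first case all of them are at most $-\varepsilon$. In the second case all are at least $\varepsilon$; at the exceptional index this follows from feasibility and strict complementarity.

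Let $(d,\eta)\ne0$ be a limit direction of $(x_\varepsilon-\bar x,(y_\varepsilon-y)_y)$. The components of the vectors $A_yd+B_y\eta_y$ all have the same sign. Their $\theta$-weighted sum is zero, so they vanish. Surjectivity gives $d=0$, and then $\eta_y=0$ at corners. At regular indices $y_\varepsilon-y=O(\|x_\varepsilon-\bar x\|)$ by the implicit function theorem, so $\eta_y=0$ there too. This is a contradiction. □

Call $\bar x$ *nondegenerate* if $Y_0$ is finite, $K^{Y_0}$ is independent, the multiplier $\mu$ has strictly positive and definite components at all indices, and $h_\mu$ is nonsingular. In this case, by Lemma 2.6(i), the nearby stationary points of nearby problems solve a $C^1$-system of equations with nonsingular Jacobian. They are therefore locally unique.

We use the Conley index [1] of the maximal invariant set in an isolating neighbourhood $U$. It depends only on this set and the flow, and it is constant along continuous families of flows for which $U$ stays isolating. It is trivial for the empty set. For a negative gradient flow and a nondegenerate critical point of Morse index $q$, it is the pointed $q$-sphere.

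**Proposition 3.2.** *Let $\bar x$ be an isolated stationary point at which EMFCQ holds. There are a pointed homotopy type $\iota$ and arbitrarily small $R>0$ such that the following holds for all $P'$ near $P$.*

*(i) If $P'$ has no stationary point in $\operatorname{cl}B_R(\bar x)$, then $\iota$ is trivial.*

*(ii) If $\bar x$ is its only stationary point there and is nondegenerate, then $\iota$ is a sphere of dimension $n-|Y_0|-n_+(h_\mu)$, computed for $P'$.*

**Proof.** Let $V(x)$ be the convex hull of the vectors $\gamma^\top D_xg(x,y)$, taken over all lower level minimizers $y$ and their multipliers $\gamma$. By (2), $D\sigma(x)\in V(x)$ at the points near $\bar x$ where $\sigma$ is differentiable and the minimizers are interior. Put

$$F_P=f+\varrho\max\{0,-\sigma\},\qquad\Phi_P(x)=Df(x)-\varrho\,\tau(x)V(x),$$

where $\tau(x)=\{0\}$, $[0,1]$ or $\{1\}$ according as $\sigma(x)$ is positive, zero or negative. The map $\Phi$ has convex compact values and is upper semicontinuous in $(P,x)$, and $DF_P\in\Phi_P$ almost everywhere. By EMFCQ we can fix $\varrho$ so large that, for nearby problems, the zeros of $\Phi$ near $\bar x$ are exactly the stationary points.

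Choose a continuous unit vector field $X$ on the punctured ball of radius $R$ with $\phi X(x)>0$ for all $\phi\in\Phi_P(x)$. Fix constants $\Lambda,c,\delta>0$ with $4\Lambda\delta<cR$ and $\delta<R/2$. Consider the convex set $\mathcal G$ of $C^2$-functions $G$ on the ball such that

$$\|DG\|\le\Lambda,\qquad DG\,X>0\text{ outside }B_\delta(\bar x),\qquad DG\,X\ge c\text{ outside }B_{R/2}(\bar x).$$

A complete gradient orbit in the ball has its limit points in $B_\delta(\bar x)$. So $G$ varies by at most $2\Lambda\delta$ along it, and the orbit cannot reach the boundary. Thus all $G\in\mathcal G$ have the same Conley index $\iota=\iota(P)$.

For suitable constants, $\mathcal G$ contains all fine mollifications of $F_{P'}$ for $P'$ near $P$, and also any prescribed $G$ with $DG\,X>0$ off $\bar x$. This proves (i). If $\bar x$ is the only stationary point of $P'$ in the ball, the invariant sets of the mollifications shrink to $\bar x$. Hence $\iota(P')=\iota(P)$, whatever radius is used for $P'$.

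It remains to compute $\iota$ at a nondegenerate point. Introduce new lower level variables $\zeta\in\mathbb R^K$, $\|\zeta\|\le1$, and add $\|\zeta\|^2$ to all $g_k$. This changes neither $\Phi$, nondegeneracy nor $n_+(h_\mu)$. Next add $\varepsilon(\zeta_k-\gamma_y^\top\zeta)$ to $g_k$ near each active $y$, where $\gamma_y$ is the normalized $\mu_y$. For small $\varepsilon$, local uniqueness shows that $\iota$ is unchanged. The point stays nondegenerate with the same $n_+(h_\mu)$, and all indices become regular.

Now $\sigma=\min_ju_j$ locally, with $C^2$-functions $u_1,\dots,u_p$ that have independent gradients. Use coordinates $(u,\omega)$ centred at $\bar x$. Then $D_uf(0)>0$ and $D_\omega f(0)=0$, and the matrix $W=D^2_\omega f(0)$ represents $h_\mu$. For $X=(u,W\omega)$ and $\phi\in\Phi$, some $c>0$ gives

$$\phi X=D_uf\,u+\varrho\max\{0,-\min_ju_j\}+D_\omega f\,W\omega\ge c\|u\|+c\|\omega\|^2$$

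near the origin. Hence $\iota$ is the Conley index of $G=\|u\|^2+\omega^\top W\omega$, whose Morse index is $n-p-n_+(h_\mu)$. □

**Proposition 3.3.** *Let $\bar x$ be strongly stable. There is an integer $\kappa$ with the following property. Consider any nearby problem, a multiplier $\mu$ at $\bar x$ with definite components, and an independent frame $S=(S_y)_{y\in J}\supset S^\mu$ in which each $S_y$ contains the support of a definite multiplier $\gamma_y$. Then $h_{\mu,S}$ is nonsingular and*

$$|J|+n_+(h_{\mu,S})=\kappa. \tag{5}$$

**Proof.** Prepare the problem for $S$ with quartic terms, and mix. Add $\delta\sum_{y\in J\setminus J_\mu}\gamma_y^\top A_y(x-\bar x)\pm\varepsilon\|x-\bar x\|^2$ to $f$. For $\delta\ll\varepsilon\ll1$ the point $\bar x$ is nondegenerate, and its form is close to $h_{\mu,S}\pm2\varepsilon I$. By Proposition 3.2, the number $|J|+n_+$ is the same for both signs and for all choices. □

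The number $n-\kappa$ plays the role of the stationary index of [10, 8].

**Proposition 3.4.** *Let $\bar x$ be strongly stable, and let $\mu$ be a multiplier with definite components. Let $(y_j,\gamma_j)$, $j=1,\dots,q$, $q\ge0$, be atoms with distinct unused indices and definite $\gamma_j$. Put $v=\sum_j\lambda_jv_j$, where $v_j=\gamma_j^\top A_{y_j}$.*

*(i) There is no $d\in L_\mu\setminus\{0\}$ such that $h_\mu(d,\cdot)=v$ on $L_\mu$ and, for each $j$, $\lambda_j\hat\gamma_j^\top A_{y_j}d<0$ for some definite $\hat\gamma_j\in\Gamma_{y_j}$. In particular, $h_\mu$ is nonsingular.*

*(ii) Let $h^*_\mu$ be the inverse form of $h_\mu$, applied to restrictions to $L_\mu$. Then $h_\mu^*(v)\ge0$.*

*(iii) If $\lambda\ne0$ and $h^*_\mu(v)=0$, then $h_\mu$ is positive definite, $v$ vanishes on $L_\mu$, and $L^*_\mu=L_\mu$.*

**Proof.** (i) Suppose that $d$ exists. By Lemma 2.8 we may assume that only $S^\mu$ and the indices $y_j$ are active. Let $\xi=(d,\eta)\in E_\mu$ attain $h_\mu(d)$. Then $H_\mu(\xi,\cdot)-v$ vanishes on $E_\mu$, so there are vectors $\omega_y$ with

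$$H_\mu(\xi,(d',\eta'))=vd'+\sum_{y\in J_\mu}\omega_y^\top(A_yd'+B_y\eta'_y)\quad\text{for all }(d',\eta'). \tag{6}$$

We make both $\bar x$ and $x_t=\bar x+td$ stationary.

For a used index put $z=(x_t,y+t\eta_y)$. The active functions are $O(t^2)$ at $z$, and a tilt of size $O(t)$ makes them vanish. By (6), $(\mu_y+t\omega_y)^\top D_yg(z)=o(t)$. A bump of width less than $t\|d\|$ removes this error. By Lemma 2.6(i), both points are feasible near $y$.

If $\lambda_j<0$, give the atom $(y_j,\gamma_j)$ of $\bar x$ the weight $-t\lambda_j$. If $\lambda_j>0$, replace $g(x,w)$ by $g(x-td,w)$ near $y_j$, so that this atom belongs to $x_t$, and give it the weight $t\lambda_j$. In both cases the other point is feasible near $y_j$, by Lemma 2.6(ii).

The residuals of the two stationarity equations are $O(t)$, and by (6) they differ by $o(t)$. A linear perturbation of $f$ and a bump remove them. This contradicts strong stability.

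(ii) Otherwise choose $\lambda$ as an eigenvector of the matrix $(h_\mu^*(v_i,v_j))$ with a negative eigenvalue, and discard the atoms with $\lambda_j=0$. The solution $d$ of $h_\mu(d,\cdot)=v$ then contradicts (i), with $\hat\gamma_j=\gamma_j$.

(iii) Tilts replace $v$ by any nearby vector. By (ii) and Proposition 3.1(i), $v$ is therefore a local minimizer of $h_\mu^*$. This gives the first two claims.

Suppose that $d\in L^*_\mu\setminus L_\mu$. Smooth, with parameter $\varepsilon$, at all used indices with $N_{\mu_y}\ne\{0\}$. We obtain a form $h^\varepsilon$ on a space $L^\varepsilon\ni d$. Unit vectors $d^\varepsilon\in L^\varepsilon$ with $h^\varepsilon(d^\varepsilon)\ge0$ accumulate only in $L_\mu$, because definiteness keeps the corresponding maximizers $\eta^\varepsilon$ bounded. Hence $h^\varepsilon(d)<0$ for small $\varepsilon$, and $v$ is $o(1)$ on the positive spectral subspace of $h^\varepsilon$. A small tilt makes $v$ vanish on this subspace but not on $L^\varepsilon$. This contradicts (ii). □

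**Proposition 3.5.** *If $\bar x$ is strongly stable, then every multiplier is of type I or of type II.*

**Proof.** Call $\mu$ *sparse* if the following three conditions hold:

- $Y_0$ is finite;
- the components of $\mu$ and all multipliers at unused indices are definite;
- $h^*_\mu(\sum_{y\notin J_\mu}\lambda_y\gamma_y^\top A_y)>0$ for all $\gamma_y\in\Gamma_y$ and all $\lambda\ne0$.

If only the last condition fails, Proposition 3.4(iii) applies to $P$. If one of the others fails, Lemmas 2.9 and 2.8 give a nearby problem with the same matrices on $S^\mu$, with definite multipliers, and with $n+1$ unused indices. Their vectors $v_j$ are dependent, so Proposition 3.4(iii) applies to that problem. Thus, if $\mu$ is not sparse,

$$L_\mu^*=L_\mu,\qquad\text{and}\quad\kappa=|J_\mu|+\dim L_\mu\ \text{ if }S^\mu\text{ is independent.} \tag{7}$$

*Case 1. $S^\mu$ is independent and $\mu$ is sparse.* We show that $\mu$ is of type I. By (5), $n_+(h_\mu)=\kappa-|J_\mu|$. The $p-|J_\mu|$ forms $\gamma_y^\top A_y$ span a positive definite subspace for $h_\mu^*$. On their common kernel, $h_\mu$ is therefore nonsingular with $n_+=\kappa-p$. This is (I1).

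Let $J$ be as in (I2). Add to $S^\mu$ the support of a vertex of $\Gamma_y$ for each $y\in J\setminus J_\mu$. This frame is independent. Now add the remaining elements of $K^J$ one at a time.

Suppose that an independent frame $S$ becomes dependent when $k$ is added. By (5) there is $d^+\in L(S)$ with $h_{\mu,S}(d^+)>0$. Tilt the row $k$ by a small multiple of $h_{\mu,S}(d^+,\cdot)$. The enlarged frame becomes independent, and its form is the restriction of $h_{\mu,S}$ to the orthogonal complement of $d^+$. So $n_+$ drops, contrary to (5). Hence $K^J$ is independent, and (5) gives (I2).

*Case 2. $S^\mu$ is independent and $\mu$ is not sparse.* We show that $\mu$ is of type II, and may assume that $L_\mu\neq\{0\}$. Prepare the problem for $K^J$, where $J$ consists of $J_\mu$ and the index under inspection. Put $e(S)=\sum_y(\dim\ker B_{y,S_y}^\top-1)$. For independent frames, (5) gives $\kappa\le n-e(S)$, while (7) gives $\kappa=n-e(S^\mu)$. So no tilt that preserves $\mu$ can produce an independent frame $S\supset S^\mu$ with $e(S)>e(S^\mu)$.

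Let $y$ be a used corner which is not rigid. If $N_{\mu_y}\ne\{0\}$, then $L_\mu^*=L_\mu$ and independence imply $\dim\ker B^\top_{y,S_y^\mu}=1$. If $N_{\mu_y}=\{0\}$, then $S_y^\mu\ne K_y$. In both cases $S^\mu_y$ can be enlarged so that $e$ grows by one. Since $L_\mu\ne\{0\}$, a tilt of the last row added makes the frame independent. This is impossible.

Let $y$ be an unused corner. If $\dim L_\mu\ge2$, choose $S_y$ with $\dim\ker B_{y,S_y}^\top=2$ and tilt, which gives the same contradiction. So let $L_\mu=\mathbb Rd$, and suppose that $y$ is not transversal. After mixing and a tilt, $\gamma^\top A_yd$ takes both signs on definite elements of $\Gamma_y$. As $h_\mu(d)>0$ by (5) and (7), this contradicts Proposition 3.4(i). Thus (II1) holds.

All used indices are now regular or rigid. So $K^{J_\mu}$ is independent and $L(K^{J_\mu})=L_\mu$. By (5) and (7), its form is positive definite. Since the preparation only decreases $H_\mu$, we obtain (II2).

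*Case 3. $S^\mu$ is dependent.* By EMFCQ, the multipliers with support in $S^\mu$ form a polytope. Its vertices have independent supports, so each of them is of type I or II.

*Subcase 3.1. Some vertex $\mu^0$ is of type I.* By Lemma 2.7 it uses all indices, and $H_{\mu^0}$ is negative definite on $E_{\mu^0}\supset E_\mu$. The multipliers in the segment $(\mu^0,\mu]$ have the support $S^\mu$ and definite components. By Proposition 3.4(i) their forms are nonsingular on $E_\mu$. So $H_\mu$ is negative definite there, and $\mu$ is of type I with $\kappa=p$.

*Subcase 3.2. All vertices are of type II, and $L_\mu\ne\{0\}$.* Each $d\in L_\mu\setminus\{0\}$ is critical for all vertices. The corners used by $\mu$ are not transversal. Hence they are rigid at all vertices and at $\mu$, which gives $L_\mu^*=L_\mu$. The other corners are transversal. At each regular index take, among the vectors $\eta_y$ that (II2) provides for the vertices, one with the smallest $Q_\gamma(d,\eta_y)$. The resulting $\eta$ serves for all vertices, and hence for $\mu$. So $\mu$ is of type II.

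*Subcase 3.3. $L_\mu=\{0\}$.* If $L_\mu^*=\{0\}$, then $\mu$ is of type II. Otherwise $\mu$ is sparse by (7), and $h^*_\mu=0$ shows that no index is unused. Then $H_\mu$ is negative definite on $E_\mu$, and $\mu$ is of type I with $\kappa=p$. □

**Proposition 3.6.** *If $\bar x$ is strongly stable, then (F) holds.*

**Proof.** Let $d\notin L^*_\mu$ be compatible with $(\mu,\mu')$. Call an index *one-sided* if exactly one of $\mu,\mu'$ uses it, and *strict* if in addition its inequality in (3) is strict. Regular indices used by both multipliers satisfy (a). Call a corner used by both *exceptional* if it satisfies neither (a) nor (b).

*Step 1. There is a strict or an exceptional index.* Otherwise (H) gives $\mu_y^\top A_yd\ge0\ge\mu_y'^\top A_yd$ for all $y$. Both sides sum to $Df(\bar x)d$, so all these numbers vanish. At a one-sided index of $\mu$, the normalized vector $\mu_y$ then minimizes $\gamma^\top A_yd$ with value zero. This implies $A_{y,S}d\in\operatorname{im}B_{y,S}$ for its support $S$. The same inclusion follows from (a), and (b) implies $N_{\mu_y}\ne\{0\}$. Hence $d\in L_\mu^*$, a contradiction.

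*Step 2. Removal of exceptional indices.* Such an index $y$ satisfies (c). Add a small multiple of $\hat\gamma+\mu_y+\mu'_y$ to both $\mu_y$ and $\mu'_y$, and compensate by a linear perturbation of $f$. Both vectors now have the same flat support $S$. Since (a) failed, $\gamma^\top A_yd\ne0$ for some $\gamma\in\Gamma_y$ with support $S$. By symmetry, let this number be negative.

Apply Lemma 2.9 with $q=1$. Assign $\mu'_y$ to $y^0$, and assign $\frac12(I\pm sU^\top)^{-1}\mu_y$ to $y^{\pm1}$. The three indices are one-sided. The index $y^0$ satisfies (3) because of $\hat\gamma$, and $y^{\pm1}$ are strict. The sum $\sum_y\mu_y^\top A_y$ changes only by $o(s)$.

We use the same $s$ at all exceptional indices. By symmetry we may assume that some index $y^*$ of $\mu$ is strict, with a margin $\beta>0$ and a weight that are bounded below independently of $s$. Fix a small $s$. The perturbations in Step 3 can be made arbitrarily small for this $s$.

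*Step 3. Two feasible points.* Prepare the problem for $K^J$, $J=J_\mu\cup J_{\mu'}$, and make all one-sided indices strict by tilts. Put $x_t=\bar x+td$. We construct perturbations of size $o(1)$, as $t\downarrow0$, which make $x_t$ and $\bar x$ feasible, with weighted atoms converging to $\mu$ and $\mu'$, respectively.

At a one-sided index of $\mu'$ we change nothing. At one of $\mu$ we replace $g(x,w)$ by $g(x-td,w)$. Lemma 2.6(ii) gives the feasibility of the other point.

Let $\mu_y$ and $\mu_y'$ be nonzero and parallel, and keep only their support active. Both (a) and (b) give $\mu_y^\top A_yd=0$. After smoothing, if necessary, $A_yd\in\operatorname{im}B_y$. If $y$ is now regular, its local optimal value function is $C^1$ with derivative zero along $d$, and a tilt suffices. Otherwise move $\mu_y$ slightly within $C_y$, so that it is not parallel to $\mu_y'$. Then (a) holds with $u=0$.

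Let $\mu_y$ and $\mu'_y$ be nonzero and not parallel, with supports $S,S'$. Choose a vector $a$, supported in $S\cup S'$, with $\mu_y^\top a=1$ and $\mu_y'^\top a=0$. In case (a) put $z=(x_t,y+t\eta)$, $\mu^t=\mu_y$ and $M'=0$.

In case (b), tilts adjust $\mu_y^\top A_yd$ and $\mu_y'^\top A_yd$ independently. So we may assume that (b) holds for the prepared problem with $\eta\ne0$. Enlarging $\eta$, and interchanging the two points by a translation if necessary, we make the second inequality an equality. Let $\alpha\ge0$ be the slack in the first one. If $\alpha>0$, pick $k\in K_y\setminus S'$.

- If $\alpha=0$, put $u=0$ and $\mu^t=\mu_y$.
- If $\alpha>0$ and $k\in S$, put $u=\alpha e_k/\mu_{y,k}$ and $\mu^t=\mu_y$.
- If $\alpha>0$ and $k\notin S$, arrange $c=(B_y\eta)_k>0$ by changing the sign of $\eta$ or perturbing the row $k$. Put $u=0$ and $\mu^t=\mu_y+\sqrt t\,\alpha e_k/c$.

Put $z=(x_t,y+\sqrt t\,\eta)$, $\lambda=Q_{\mu_y}(\eta)+\alpha-\mu_y^\top u$ and $M'=\sqrt t\,a'\eta^\top/\|\eta\|^2$, where

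$$a'=u-A_yd-\tfrac12D_y^2g(\bar x,y)[\eta,\eta]+\lambda a\ \text{ on }S\cup S',\qquad a'=0\text{ elsewhere.}$$

Then $\mu_y^\top a'=\mu_y'^\top a'=0$ and $(\mu^t)^\top D_yg(z)\eta=\lambda\sqrt t+o(\sqrt t)$.

In both cases keep only $\operatorname{supp}\mu^t\cup S'$ active, and add $M(w-y)$ to $g$, where $M=M'-a(\mu^t)^\top D_yg(z)$. For the new functions,

$$\mu_y'^\top D_yg(\bar x,y)=0=(\mu^t)^\top D_yg(z),\qquad g(z)-g(\bar x,y)=tu+o(t)\ \text{ on }S\cup S'.$$

The difference is positive in the additional component $k$, if there is one. A tilt removes the term $o(t)$. Now subtract from each active function the positive part of its difference. Then $z$ carries the multiplier $\mu^t$ and $(\bar x,y)$ carries $\mu'_y$. Both points are feasible near $y$ by Lemma 2.6(i).

*Step 4. Two stationary points.* A linear perturbation of $f$ makes $\bar x$ stationary. The residual $b$ of the stationarity equation at $x_t$ is $o(s)$. Let $m$ be the weight of $y^*$. Add $b(x-x_t)/m$ to all $g_k$ by a bump around $(x_t,y^*)$. Take its width proportional to $s$, and so small that it meets no other active index. Its $C^2$-norm is $O(\|b\|/s)$, and it makes $x_t$ stationary.

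At $\bar x$ the bump changes values by $O(t\|b\|)$. There, by Lemma 2.6(ii), the constraint near $y^*$ holds with a margin of at least $\beta t/2$. So $\bar x$ remains stationary, a contradiction. □

**Proposition 3.7.** *Assume that EMFCQ and (F) hold and that every multiplier is of type I or II. Then there is $R>0$ such that every problem close to $P$ on $\operatorname{cl}B_R(\bar x)\times Y$ has at most one stationary point in $\operatorname{cl}B_R(\bar x)$.*

**Proof.** Otherwise there are problems $P^\nu$, within $1/\nu$ of $P$ on $\operatorname{cl}B_{1/\nu}(\bar x)\times Y$, with stationary points $x\ne x'$ in this ball. We pass to subsequences freely. Let $t=\|x-x'\|$ and $d=\lim(x-x')/t$.

The atoms $(y^i,\gamma^i)$ of $x$, which we take at distinct indices, and their weights $m^i>0$ converge and yield a multiplier $\mu$. Put $z^i=(x,y^i)$ and $v^i=(\gamma^i)^\top D_xg^\nu(z^i)$. Primes denote the corresponding objects for $x'$. Stationarity gives

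$$t^2d^\top D^2f(\bar x)d+o(t^2)=\sum_im^iv^i(x-x')-\sum_lm'^lv'^l(x-x'). \tag{8}$$

If $y^i$ and $y'^l$ have the same limit, (4) gives

$$v^i(x-x')=-(\gamma^i)^\top g^\nu(z'^l)+\tfrac12Q_{\gamma^i}(z^i-z'^l)+o(\|z^i-z'^l\|^2), \tag{9}$$

where the first term on the right is nonnegative. A symmetric formula holds for $-v'^l(x-x')$.

*Step 1. The direction $d$ is compatible with $(\mu,\mu')$.* If $A_yd+B_y\eta>0$ at the limit $y$ of some $y^i$, then $g^\nu(x',y^i-t\eta)<0$, which is impossible. By (2), the first inequality in (3) therefore holds at the limit of every atom of $x$, whether it is used or not. The same is true for $x'$ and the second inequality.

Let $y$ be a corner used by both multipliers. Consider the atoms of $x$ and $x'$ which converge to $y$ with positive limit weight. Let $\rho$ be the diameter of their indices. For a given scale, let $\zeta^i$ and $\zeta'^l$ be the limits of their scaled positions relative to $y^1$. By Lemma 2.6(iii), the differences of the $\zeta^i$ lie in $Z_{\mu_y}$, and those of the $\zeta'^l$ lie in $Z_{\mu_y'}$.

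If $\rho=O(t)$, use the scale $t$. Comparing the values of $g^\nu$ gives (a) with $\eta=\zeta^1-\zeta'^1$.

If $t=o(\rho)$ and $\rho=O(\sqrt t)$, Lemma 2.5 on the scale $\rho$ shows that $N_{\mu_y+\mu'_y}\ne\{0\}$. On the scale $\sqrt t$, the vector $\eta=\zeta^1-\zeta'^1$ lies in this space. By (9),

$$(\gamma^i)^\top A_yd\ge\tfrac12Q_{\gamma^i}(\zeta^i-\zeta'^1)=\tfrac12Q_{\gamma^i}(\eta)$$

in the limit. Summation and symmetry give the two inequalities in (b). If $\mu_y+\mu'_y$ is flat, they imply (c), with $\hat\gamma$ a combination of $\mu_y$ and $\mu'_y$. If it is definite and $S'=K_y$, then $x'$ has a single atom near $y$, at which all $g^\nu_k$, $k\in K_y$, vanish. The first inequality is then an equality. By symmetry, (b) holds.

If $\sqrt t=o(\rho)$, Lemma 2.5 on the scale $\rho$ shows that all differences lie in $Z_{\mu_y+\mu'_y}$. Let $\hat y$ minimize $\max_kg_k^\nu(x',w)+\|w-y^1\|^2$ over $Y$. Then $\hat y-y^1=O(\sqrt t)$. There is a vector $\hat\gamma^\nu$ in the unit simplex, supported on maximal (hence nonnegative) components, with

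$$(\hat\gamma^\nu)^\top D_yg^\nu(x',\hat y)=2(y^1-\hat y)^\top.$$

Its limit $\gamma^-$ lies in $\Gamma_y$. Apply (4) from $(x',\hat y)$ to $z^1$ and divide by $t$. By Lemma 2.5 and (H) the quadratic term has a nonnegative limit, so $(\gamma^-)^\top A_yd\le0$. Lemma 2.5, applied from $(x',\hat y)$ to the other atoms on the scale $\rho$, shows that all differences lie in $Z_{\gamma^-}$. By symmetry there is such a $\gamma^+$ with $(\gamma^+)^\top A_yd\ge0$. A convex combination of the two gives (c).

By (F) we now have $d\in L^*_\mu\cap L^*_{\mu'}$.

*Step 2. Both multipliers are of type II.* Each corner is then transversal, or rigid for both. We estimate the terms $v^i(x-x')$ in (8).

If the limit $y$ is a transversal corner, or a regular index with $\gamma^\top A_yd\ne0$, then $y$ is unused and $v^i(x-x')<0$ by Step 1.

If $y$ is a rigid corner, each point has a single atom near $y$, and all $g^\nu_k$, $k\in K_y$, vanish at both. So $(y^i-y'^l)/t$ converges to the unique solution $\eta_y$ of $A_yd+B_y\eta_y=0$, and (9) gives

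$$v^i(x-x')\le\tfrac12t^2Q_{\gamma^i}(d,\eta_y)+o(t^2). \tag{10}$$

If $y$ is regular with $\gamma^\top A_yd=0$, take any solution $\eta_y$ of this system. By affine independence there are $\eta^\nu\to\eta_y$ such that $g^\nu_k(x',y^i-t\eta^\nu)-g_k^\nu(z^i)$ is the same for all $k\in K_y$. This number is nonnegative because $x'$ is feasible. So (4) gives (10) again.

The terms $-v'^l(x-x')$ are estimated in the same way. Hence (8) yields $H_\mu(d,\eta)+H_{\mu'}(d,\eta')\le0$ for all $\eta,\eta'$ that solve the systems in (II2). This contradicts (II2).

*Step 3. One multiplier, say $\mu$, is of type II, and $\mu'$ is not.* By Lemma 2.7, $\mu'$ uses all indices and $H_{\mu'}$ is negative definite on $E_{\mu'}$. No corner is transversal, so all corners are rigid for $\mu$. Solve $A_yd+B_y\eta_y=0$ at all indices, minimizing $Q_\gamma(d,\eta_y)$ at the regular ones. Then $H_\mu(d,\eta)>0>H_{\mu'}(d,\eta)$. Hence $H_{\mu''}(d,\eta)=0$ for some multiplier $\mu''$ between the two. It violates (II2), and by Lemma 2.7 it is not of type I. This is a contradiction.

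*Step 4. Both multipliers are of type I.* By Lemma 2.6, each point has at most one atom near each $y\in Y_0$. Let $\mu^\nu_y$ and $\mu_y'^\nu$ be the weighted multipliers, set to zero if there is no atom. Let $I$ be the set of indices at which both points have an atom. By Lemma 2.7, either $\mu=\mu'$, or $J_\mu=J_{\mu'}=Y_0$ and $\kappa=p$ for both. In particular $J_\mu\subset I$.

For $y\in I$ let $M_y=m+m'$ be the sum of the two weights, let $\rho_y$ be the distance of the two indices, and put $b_y=mv-m'v'$. From (9), Lemma 2.5 and definiteness we obtain constants $c,C>0$ with

$$b_y(x-x')\ge cM_y\rho_y^2-CM_yt^2. \tag{11}$$

We also obtain $\gamma^\top A_yd\ge0\ge\gamma'^\top A_yd$ for the two limit atoms. So there is $\gamma_y\in\Gamma_y$ with $\gamma_y^\top A_yd=0$.

*Case 1. $|I|=\kappa=p$.* By (8) and (11), every $b_y(x-x')$ is $O(t^2)$. At used indices, $\rho_y$ is therefore $O(t)$ and the first term on the right of (9) is $O(t^2)$. So the limit $\xi=(d,\eta)$ of the difference quotients lies in $E_\mu\cap E_{\mu'}$. Unused indices contribute at least $-o(t^2)$ to (8). Hence $H_\mu(\xi)+H_{\mu'}(\xi)\ge0$, which contradicts (I1).

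*Case 2. $|I|<\kappa$, and hence $\mu=\mu'$.* Put $\vartheta=\max_y\|\mu_y^\nu-\mu_y'^\nu\|$. Since $\|b_y\|=O(\vartheta+M_yt+M_y\rho_y)$, (11) gives

$$M_y\rho_y^2=O(t\vartheta+M_yt^2).$$

Suppose that $t=o(\vartheta)$. Then $M_y\rho_y=o(\vartheta)$. Subtract the stationarity equations of the two points, on both levels, and divide by $\vartheta$. The limit is a vector $\theta\ne0$ which Lemma 2.7 excludes.

So $\vartheta=O(t)$. Then $\rho_y=O(t)$ at used indices, and $M_y\rho_y=o(t)$ at unused indices of $I$. Let $\xi=(d,\eta)\in E_\mu$ be the limit of the difference quotients, and let $\omega_y=\lim(\mu_y^\nu-\mu_y'^\nu)/t$. Dividing the same differences by $t$ gives $\omega_y^\top B_y=0$ at unused indices, and

$$H_\mu(\xi,(d',\eta'))=\sum_{y\in J_\mu}\omega_y^\top(A_yd'+B_y\eta_y')+\sum_{y\notin J_\mu}\omega_y^\top A_yd'.$$

At $(d',\eta')=\xi$, the terms with $y\in J_\mu$ are nonnegative by complementarity. Those with $y\in I\setminus J_\mu$ are nonnegative by (11).

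For $y\notin I$ we have $\omega_y\in\pm C_y$. If $\omega_y^\top A_yd>0$, Step 1 provides $\gamma_y\in\Gamma_y$ with $\gamma_y^\top A_yd=0$, and we add $y$ to $I$. For the remaining indices write $\omega_y=\lambda_y\gamma_y$ with $\gamma_y\in\Gamma_y$, and put $v=\sum_{y\notin I}\omega_y^\top A_y$. Regarding $v$ as a form in $(d,\eta)$, we have

$$v\xi\le0,\qquad H_\mu(\xi)\ge v\xi,\qquad H_\mu(\xi,\cdot)=v\ \text{ on }E_\mu(K^I).$$

Let $Z\subset E_\mu(K^I)$ be the subspace in (I2), or $Z=\{0\}$ if $|I|=\kappa$. These relations show that $\xi\notin Z$. The equations $\gamma_y^\top A_yd'=0$, $y\notin I$, define a subspace of $Z\oplus\mathbb R\xi$ of dimension at least $\kappa-p+1$. It is contained in the space considered in (I1). Its elements $\zeta+\alpha\xi$ satisfy $v\zeta=-\alpha v\xi$, so

$$H_\mu(\zeta+\alpha\xi)\ge H_\mu(\zeta)-\alpha^2v\xi\ge0.$$

This contradicts (I1). □

We can now prove the main theorem.

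**Theorem 3.8.** *Let $\bar x$ be a stationary point of (1) whose active indices lie in the interior of $Y$, and assume (H). Then $\bar x$ is strongly stable if and only if*

*(i) EMFCQ holds at $\bar x$,*

*(ii) condition (F) holds, and*

*(iii) every multiplier is of type I or of type II.*

**Proof.** Necessity follows from Propositions 3.1, 3.6 and 3.5.

Conversely, Proposition 3.7 gives uniqueness. Choose a multiplier with independent support, prepare the problem for this frame, and add a suitable small multiple of $\|x-\bar x\|^2$ to $f$. We obtain a nearby problem for which $\bar x$ is nondegenerate. By Proposition 3.2(ii), $\iota$ is a sphere. By Proposition 3.2(i), every nearby problem therefore has a stationary point in the ball. These points converge to $\bar x$ as the data converge to $P$, by EMFCQ and uniqueness. □

**Corollary 3.9.** *Let $Y_0$ be finite, let all lower level multipliers be definite, and let $K^{Y_0}$ be independent. Then $\bar x$ is strongly stable if and only if its unique multiplier is of type I.*

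**Proof.** EMFCQ holds, and so does (F), because $\mu=\mu'$ and (c) cannot occur. If $\bar x$ is strongly stable, Proposition 3.4(ii), (iii) and independence show that $\mu$ is sparse. So Case 1 in the proof of Proposition 3.5 applies. □

For $r=\ell=0$ there are no corners, and (F) holds automatically. Type I then corresponds to Kojima's inertia condition, and type II is the strong second order sufficient condition. The following examples show what is new at corners.

**Example 3.10.** Minimize $\frac12x^\top Hx$ subject to $\max_kx_k\ge0$, where $n\ge2$, $H$ is symmetric and $\bar x=0$. Type I forces $\kappa=1$. It requires that $H$ have a positive eigenvalue and be negative definite on $\gamma^\perp$ for every $\gamma$ in the unit simplex. By Corollary 3.9, the origin is therefore strongly stable if and only if $H$ is nonsingular, has exactly one positive eigenvalue, and *all entries of $H^{-1}$ are positive*. The sign condition on the off-diagonal entries cannot be read off from the signatures of $H$ on the coordinate subspaces.

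**Example 3.11.** Condition (F) is not redundant. Minimize $x_2$ subject to $\max\{x_2+x_1,x_2-x_1\}\ge0$ and $x_2+2x_1\ge0$. At the origin EMFCQ holds, and every multiplier has $L_\mu^*=\{0\}$ and so is of type II. After adding $\varepsilon>0$ to the second constraint, both $0$ and $-\frac\varepsilon3(1,1)$ are stationary.

**Example 3.12.** Without (H), strong stability does not imply EMFCQ. Let $n=r=1$, $Y=[-1,1]$, $\bar x=0$ and

$$f=x,\qquad g_0=-x-y^2,\qquad g_1=3x+2y^2.$$

The multiplier $(\frac34,\frac14)\in\Gamma_0$ violates EMFCQ.

Consider a nearby problem and a point $x$ near $0$ at which $\sigma$ is differentiable. By (2), $D\sigma(x)=\gamma^\top D_xg(x,y)$ for a lower level minimizer $y$ and one of its multipliers $\gamma$. If $\gamma_1\ge0.3$, then $D\sigma(x)\ge0.1$. If $\sigma(x)=\min g_1(x,\cdot)$, then $D\sigma(x)$ is close to $3$, because $\sigma\ge\min g_1$ everywhere.

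No other case occurs. Otherwise $\gamma^\top g(x,\cdot)$ would be strictly concave with maximum $\sigma(x)$ at $y$. The nonempty interval $\{g_1(x,\cdot)<\sigma(x)\}$ would have an endpoint different from $y$, and $g_0<\sigma(x)$ there. Both functions would then lie below $\sigma(x)$ at some point, which is impossible.

Hence $\sigma$ increases with slope at least $0.1$ and has exactly one zero near $0$. By (2), this zero has an atom with $\gamma^\top A_y>0$, so it is stationary. Since $Df\ne0$, there is no other stationary point. Thus $\bar x$ is strongly stable.
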